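# An $O(d^{1/5})$-Approximation Algorithm for Least-Squares Restoration with the Truncated Euclidean Metric, and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Tardos gave a constant factor approximation algorithm for metric labeling with the truncated linear metric, a model for restoring grey-scale images. We ask what happens when the intensities are vectors. The labels are the points of $\mathbb R^d$, and each object pays the squared distance from its label to an observed value. Neighbors in an arbitrary weighted graph pay the truncated Euclidean distance between their labels.

We give a polynomial-time $O(\min\{d,\log n\}^{1/5})$-approximation algorithm for $n$ objects. Assuming the Unique Games Conjecture, we show that $d^{1/5}$ is optimal up to a constant factor. If the square is replaced by a fixed rational power $\gamma\ge1$, the exponent in both results is $\gamma/(4\gamma+2)$. The algorithm uses a convex program in a Gaussian feature space to split the instance into an untruncated problem and a uniform one. The lower bound rests on the structure of the jumps of functions of bounded variation.

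## 1 Introduction

In the metric labeling problem of Kleinberg and Tardos [KT02], objects must receive labels that fit some observed data, while related objects receive nearby labels. Gupta and Tardos [GT00] singled out the truncated linear metric. It penalizes small changes in proportion to their size and charges a flat price for a boundary. Their algorithm treats this metric as a mixture of the line metric, which can be handled exactly, and the uniform metric, which can be approximated well. We study how far this view extends beyond one-dimensional labels.

**Restoration with Vector Labels.** We are given a graph $G=(P,E)$ on $n\ge2$ objects with edge weights $w_e\ge0$. Each object $p$ has an observation $y_p\in\mathbb R^d$ and a weight $a_p\ge0$. The *truncated Euclidean metric* is $\rho(x,x')=\min\{M,\|x-x'\|\}$. The *restoration problem* asks for a labeling $f:P\to\mathbb R^d$ that minimizes

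$$Q(f)=\sum_{p\in P}a_p\|f(p)-y_p\|^\gamma+\sum_{e=\{p,q\}\in E}w_e\,\rho(f(p),f(q)).$$

The two sums are the *assignment cost* and the *separation cost*. The exponent $\gamma\ge1$ is a fixed rational number, and implicit constants may depend on it. The main case is $\gamma=2$, which corresponds to independent Gaussian noise.

**Labeling with the Truncated Euclidean Metric.** Colour images have $d=3$, while spectral images and feature vectors have large $d$. The same objective is used for clustering [PSL13], and closely related penalties are used to denoise vector signals on graphs [VLKC20].

The minimum cut construction for the line metric needs ordered labels, so it is not available here. However, our assignment costs are convex, and so the untruncated problem can still be solved. The uniform case has a constant factor approximation, using the observations as labels. Thus both ingredients of [GT00] survive in every dimension. The question is what it costs to combine them.

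**Previous Results.** Metric labeling with $l$ labels has an $O(\log l)$-approximation [KT02, FRT04]. The uniform metric has a 2-approximation [KT02]; see also the expansion moves of [BVZ01]. For the truncated linear metric, the factor 4 of [GT00] was improved to $2+\sqrt2$ by Chekuri, Khanna, Naor and Zosin [CKNZ04]. Applying the general algorithm to a grid in $\mathbb R^d$ gives a guarantee that is linear in $d$ and also grows with the resolution. The methods of [PSL13, VLKC20] are local, and give no approximation ratio for the objective.

The usual way to round in a geometric space is by random partitions, as in the 0-extension problem [CKR05, AFH+04]. This loses the separation parameter of the space, which for $\mathbb R^d$ is $\Theta(\sqrt d)$ [CCG+98]. For our problem we know of no earlier ratio of $o(\sqrt d)$, and of no hardness result that grows with $d$.

**Our Results.** Let $\kappa=\gamma/(4\gamma+2)$. Thus $\kappa=1/5$ for least squares, and $\kappa=1/6$ for $\gamma=1$.

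**Theorem 1.1** *The restoration problem has an $O(\min\{d,\log n\}^{\kappa})$-approximation algorithm. It runs in polynomial time even when $d$ is part of the input.*

**Theorem 1.2** *Assume the Unique Games Conjecture. There is a $c=c(\gamma)>0$ such that, for every sufficiently large fixed $d$, the restoration problem on general graphs is NP-hard to approximate within $c\,d^\kappa$. This holds even if all $a_p=1$.*

A proof of the conjecture has recently been announced [Ope26]. Both theorems carry over to penalties that are within constant factors of $\rho$.

The exponent balances three costs. Suppose that a relaxation locates an object only up to a cloud of radius $s$.

- We can label the object by the center of its cloud. Then discontinuities become more expensive by a factor $s$.
- We can instead snap the object to a random cell of diameter $D$. Then its assignment cost grows by a factor $(D/s)^\gamma$, and smooth changes become more expensive by a factor $\sqrt d/D$.

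The three factors agree when $s=d^\kappa$ and $D=s^{1+1/\gamma}$. The lower bound shows that no labeling avoids all three.

Finally, we extend the local search of [GT00] to arbitrary convex assignment costs on a box. It uses a number of convex programs that is exponential in $d$, and for $d=3$ its expected ratio converges to at most $5.5$ (Theorem 5.1).

From now on we scale so that $M=1$. We write $f^*$ for an optimal labeling, $A^*$ and $S^*$ for its assignment and separation costs, and $Q^*=A^*+S^*$.

## 2 The Gaussian embedding and random partitioning

Fix $s\ge1$. Let $\Phi(x)\in L^2(\mathbb R^d)$ be the function $z\mapsto e^{-\|z-x\|^2/s^2}$, normalized to unit length. This is the classical Gaussian embedding [Sch38], and $\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2/2s^2}$. We have $1-e^{-t}\le t$ for all $t$, and $1-e^{-t}\ge t/2$ for $0\le t\le\ln 2$. Hence

$$\|\Phi(x)-\Phi(x')\|\le\min\{\|x-x'\|/s,\ \sqrt2\},\tag{2.1}$$

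$$\|x-x'\|^2\le2s^2\|\Phi(x)-\Phi(x')\|^2\quad\text{if }\|\Phi(x)-\Phi(x')\|\le1.\tag{2.2}$$

Call a vector $v$ *decodable* if it is within $1/8$ of some $\Phi(x)$. For such a vector, let $\pi(v)$ be a point $x$ that minimizes $\|v-\Phi(x)\|$. A minimizer exists, because (2.2) confines the candidates to a bounded set. Note that $\pi(\Phi(x))=x$.

Decoding is locally Lipschitz, with a constant independent of the dimension. The argument is the usual one for sets of positive reach [Fed59].

**Lemma 2.1** *If $v,v'$ are decodable and $\|v-v'\|\le1/2$, then $\|\pi(v)-\pi(v')\|\le3s\|v-v'\|$.*

**Proof:** By rescaling, assume $s=1$. Put $x=\pi(v)$, $x'=\pi(v')$, $h=x'-x$ and $\Delta=\Phi(x')-\Phi(x)$. Then $\|\Delta\|\le3/4$, so $\|h\|^2\le2\|\Delta\|^2$ by (2.2).

Differentiating the formula for the inner product shows that the curve $r\mapsto\Phi(x+rh)$ has second derivative of norm $\sqrt3\|h\|^2$. So $\Delta$ is within $\|h\|^2$ of the tangent vector at $r=0$, and also of the one at $r=1$. By minimality, $v-\Phi(x)$ is orthogonal to the first tangent and $v'-\Phi(x')$ to the second. Therefore

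$$\begin{aligned}\|\Delta\|^2&=\langle\Delta,v'-v\rangle+\langle\Delta,v-\Phi(x)\rangle-\langle\Delta,v'-\Phi(x')\rangle\\&\le\|\Delta\|\,\|v-v'\|+\tfrac14\|h\|^2\ \le\ \|\Delta\|\,\|v-v'\|+\tfrac12\|\Delta\|^2.\end{aligned}$$

Thus $\|\Delta\|\le2\|v-v'\|$, and $\|h\|\le2\sqrt2\|v-v'\|$. ∎

We also need random partitions. Let $k=\min\{d,\log_2n\}$. The next fact is from [CCG+98]; for the bound in terms of $n$, one first reduces the dimension by [JL84].

**Fact 2.2** *For every $D>0$, any set of at most $n$ points of $\mathbb R^d$ has a random partition into parts of diameter at most $D$ that separates each pair $x,x'$ with probability $O(\sqrt k\,\|x-x'\|/D)$.*

Both the decoding and the partition are used only in the analysis.

## 3 The approximation algorithm

Set $s=k^\kappa$. The algorithm computes a vector $v_p$ for each object by solving a convex relaxation. Objects whose vectors lie close to an embedded observation are treated with the untruncated metric. The others are treated with the uniform metric.

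**Algorithm Split:**

> 1. Solve the relaxation (3.1) below, and let $r_p=\min_{q\in P}\|v_p-\Phi(y_q)\|$.
> 2. Pick $\tau$ uniformly from $[1/16,1/8]$. Let $U=\{p:r_p\le\tau\}$ and $W=P\setminus U$. Let $E_U$ be the set of edges $\{p,q\}\subseteq U$ with $\|v_p-v_q\|\le1/2$.
> 3. Label $U$ by minimizing the convex function $\sum_{p\in U}a_p\|f(p)-y_p\|^\gamma+\sum_{e=\{p,q\}\in E_U}w_e\|f(p)-f(q)\|$.
> 4. Label $W$ by the 2-approximation of [KT02], applied to $G[W]$ with the given assignment costs, the labels $\{y_p:p\in W\}$ and the uniform metric.

### 3.1 The relaxation

Distances in the feature space are bounded, whereas assignment costs are not. So we add affine terms that charge a vector for lying close to a distant observation. Writing $t_+=\max\{t,0\}$, define

$$\psi_p(v)=\max\Big\{s\|v-\Phi(y_p)\|,\ \max_{q\in P}\big(\|y_q-y_p\|-2s\big)_+\big(2\langle v,\Phi(y_q)\rangle-1\big)\Big\}.$$

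This function is convex and non-negative. The relaxation is to minimize

$$Z=\sum_{p\in P}a_p\,\psi_p(v_p)^\gamma+\sum_{e=\{p,q\}\in E}w_e\|v_p-v_q\|\tag{3.1}$$

over vectors $v_p$ in the unit ball of the span of $\{\Phi(y_q):q\in P\}$. This span has dimension at most $n$.

**Lemma 3.1** *The optimum of the relaxation is at most $\sqrt2\,Q^*$.*

**Proof:** We claim that $\psi_p(\Phi(x))\le\|x-y_p\|$ for all $x$. For the first term of $\psi_p$ this is (2.1). If the term for $q$ is positive, then $\langle\Phi(x),\Phi(y_q)\rangle>1/2$, and so $\|x-y_q\|<2s$. That term is then at most $\|y_q-y_p\|-2s\le\|x-y_p\|$.

By the claim and (2.1), the vectors $\Phi(f^*(p))$ have value at most $A^*+\sqrt2S^*$. Projecting them orthogonally onto the span increases no term. ∎

**Lemma 3.2** *For every $p\in U$ we have $\|\pi(v_p)-y_p\|\le7\psi_p(v_p)$.*

**Proof:** Write $\psi=\psi_p(v_p)$. If $\|v_p-\Phi(y_p)\|\le1/2$, then Lemma 2.1 gives the bound $3\psi$.

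Otherwise $s\le2\psi$. Choose $q$ with $\|v_p-\Phi(y_q)\|\le1/8$. Lemma 2.1 gives $\|\pi(v_p)-y_q\|\le3s/8$. Also $\langle v_p,\Phi(y_q)\rangle\ge7/8$, so $\|y_q-y_p\|\le2s+\frac43\psi$. These two bounds sum to less than $7\psi$. ∎

### 3.2 The analysis

We bound the costs of Steps 3 and 4 separately.

**Lemma 3.3** *The optimum in Step 3 is at most $(7^\gamma+3s)Z$.*

**Proof:** Give each $p\in U$ the label $\pi(v_p)$. Apply Lemma 3.2 to the objects and Lemma 2.1 to the edges of $E_U$. ∎

**Lemma 3.4** *For every $D>0$, the uniform instance in Step 4 has optimum*
$$O\big((D/s)^\gamma Z+A^*+(1+\sqrt k/D)S^*\big).$$

**Proof:** Partition $W$ by applying Fact 2.2 to the labels $f^*(p)$. In each part choose the object $p_0$ that minimizes $\|f^*(p_0)-y_{p_0}\|$, and label the whole part by $y_{p_0}$.

An edge $\{p,q\}$ is cut with probability $O(1+\sqrt k/D)\,\rho(f^*(p),f^*(q))$. An object $p$ receives a label within $D+2\|f^*(p)-y_p\|$ of $y_p$. So the assignment cost is $O(A^*+D^\gamma\sum_{p\in W}a_p)$.

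Finally, every $p\in W$ has $\psi_p(v_p)\ge s\,r_p\ge s/16$. Hence $\sum_{p\in W}a_p\le(16/s)^\gamma Z$. ∎

**Proof of Theorem 1.1:** Steps 3 and 4 charge each edge that they consider at least its true cost. Every other edge costs at most its weight.

Since $|r_p-r_q|\le\|v_p-v_q\|$, an edge joins $U$ to $W$ with probability at most $16\|v_p-v_q\|$. An edge inside $U$ that is not in $E_U$ has $\|v_p-v_q\|>1/2$. So the omitted edges have expected weight at most $18Z$. By Lemmas 3.1, 3.3 and 3.4, the expected total cost is

$$O\big(s+(D/s)^\gamma+\sqrt k/D\big)\,Q^*.$$

Take $D=s^{1+1/\gamma}$. Since $\sqrt k=s^{2+1/\gamma}$, the bound is $O(s)\,Q^*$.

It remains to consider the running time. The case $Q^*=0$ is detected from the connected components of the edges of positive weight. Otherwise $\log(1/Q^*)$ is at most polynomial in the input size, so polynomially many bits of precision suffice. Coordinates for the vectors $\Phi(y_q)$ are obtained from their Gram matrix. In Step 3 we may restrict the labels to a box containing the observations. Both convex programs can then be solved by the ellipsoid method. ∎

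## 4 The lower bound

A *fractional labeling* gives each object a distribution $\mu_p$ on $\mathbb R^d$, and each edge $e=\{p,q\}$ a coupling $\mu_e$ of $\mu_p$ and $\mu_q$. Its cost is $Q$ with each term replaced by its expectation. This is the earthmover relaxation of [CKNZ04]. We first prove an unconditional gap for it.

**Theorem 4.1** *For all sufficiently large $d$ there is an instance with a finitely supported fractional labeling of cost less than $4$, in which every labeling costs more than $\alpha$, where $\alpha=\Omega(d^\kappa)$.*

### 4.1 The instance

We build a family of distributions in which a small translation can be undone by reweighting orthants. A fractional labeling pays almost nothing for the combined move. An actual labeling will be unable to imitate this.

Define $\alpha$ by $\alpha^{2+1/\gamma}=\sqrt d/(5000\gamma)$. Assume that $d$ is large enough that $\alpha\ge1$, and put $\sigma=10\alpha/\sqrt d$.

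For $\theta\in\mathbb R^d$, let $\nu_\theta$ have density $(2\sigma)^{-d}e^{-\|x-\theta\|_1/\sigma}$. For $\omega\in\Sigma=\{-1,1\}^d$, let $\nu_{\theta,\omega}$ be $\nu_\theta$ conditioned on $x-\theta$ having sign pattern $\omega$. The quantity $m=(\mathbb E\|x-\theta\|^\gamma)^{1/\gamma}$ is the same under all these distributions.

A standard exponential variable has $L^r$ norm at most $r$ for $r\ge1$. Minkowski's inequality with $r=\max\{2,\gamma\}$ therefore gives $m\le2\gamma\sigma\sqrt d=20\gamma\alpha$. Put $D=(20\alpha)^{1/\gamma}m$. Then

$$D\alpha\le400\gamma\,\alpha^{2+1/\gamma}<\sqrt d/10.\tag{4.1}$$

Let $\Lambda=\lceil20D\rceil$, and let $\eta\le\min\{\sigma,\sigma^2/(40\alpha)\}$ be the reciprocal of an integer. Consider the box

$$\mathcal B=(0,\Lambda)^d\times(0,\eta)^\Sigma\subset\mathbb R^N,\qquad N=d+2^d.$$

We write its points as $z=(\theta,\lambda)$. For $b\in\mathbb R^N$, we write $b^\theta$ for the first $d$ coordinates of $b$. There are three families of integer directions $b$, with weights $\beta_b$:

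| Direction | Weight |
|---|---|
| $\xi_\omega=(\omega,0)$, for $\omega\in\Sigma$ | $2^{-d}/\sqrt d$ |
| $\zeta_\omega=(0,e_\omega)$, for $\omega\in\Sigma$ | $\sigma$ |
| $\chi_j=(e_j,0)-\sum_\omega\omega_j\zeta_\omega$, for $1\le j\le d$ | $10\alpha/d$ |

For small $t$ with $\eta/t$ an integer, tile $\mathcal B$ by cubes of side $t$. The objects are the set $P_t$ of their centers. Object $z=(\theta,\lambda)$ has observation $\theta$ and weight $1/(m^\gamma|P_t|)$. For each listed direction $b$, we join $z$ to $z+tb$ whenever both lie in $P_t$, by an edge of weight $\beta_b/(t|P_t|)$. Thus the separation cost is $\sum_b\beta_bC_b(f)$, where

$$C_b(f)=\frac1{t|P_t|}\sum_{z:\ z,\,z+tb\in P_t}\rho\big(f(z),f(z+tb)\big).$$

We let $t\to0$ with all other parameters fixed.

**Lemma 4.2** *For all small $t$, there is a finitely supported fractional labeling of cost less than $4$.*

**Proof:** Give $z=(\theta,\lambda)$ the distribution

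$$\mu_z=\nu_\theta+\frac1{\sigma2^d}\sum_\omega\lambda_\omega(\nu_{\theta,\omega}-\nu_\theta).$$

This is a mixture, because $\eta\le\sigma$. The assignment cost is exactly 1.

An edge in direction $\xi_\omega$ can be coupled by translation, at expected distance at most $t\sqrt d$. For the other edges we use a coupling that disagrees with probability equal to the total variation distance, and recall that $\rho\le1$. In direction $\zeta_\omega$ this distance is at most $t/(\sigma2^d)$. So each of the first two families costs at most 1.

Now let $z'=z+t\chi_j=(\theta',\lambda')$. Since $\sum_\omega\omega_j=0$, we have

$$\mu_{z'}-\mu_z=\Big[\nu_{\theta'}-\nu_\theta-\frac t{\sigma2^d}\sum_\omega\omega_j\nu_{\theta,\omega}\Big]+\frac1{\sigma2^d}\sum_\omega\lambda'_\omega\big[(\nu_{\theta',\omega}-\nu_{\theta,\omega})-(\nu_{\theta'}-\nu_\theta)\big].$$

The $L^1$ derivative of $\nu_\theta$ with respect to $\theta_j$ is

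$$\sigma^{-1}\operatorname{sign}(x_j-\theta_j)\,\nu_\theta=\sigma^{-1}2^{-d}\sum_\omega\omega_j\nu_{\theta,\omega}.$$

So the first bracket has $L^1$ norm $o(t)$, uniformly in $z$. Also $\|\nu_{\theta',\omega}-\nu_{\theta,\omega}\|_1=2(1-e^{-t/\sigma})\le2t/\sigma$, and by averaging the same bound holds for $\nu_{\theta'}-\nu_\theta$. The total variation distance is therefore at most $2\eta t/\sigma^2+o(t)$. The third family costs at most $20\alpha\eta/\sigma^2+o(1)\le\frac12+o(1)$.

The total is at most $3.5+o(1)$. For fixed $t$, rounding all labels to a sufficiently large and fine finite grid changes the cost arbitrarily little. ∎

### 4.2 The analysis

Suppose, for a contradiction, that for arbitrarily small $t$ there is a labeling $f_t$ of cost at most $\alpha$. We first bring all labels close to their observations. For $z=(\theta,\lambda)$, let $g_t(z)$ be the projection of $f_t(z)$ onto the ball of radius $D$ around $\theta$.

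**Lemma 4.3** *The labelings $g_t$ satisfy*

$$2^{-d}\sum_\omega C_{\xi_\omega}(g_t)\le2\alpha\sqrt d,\qquad\sum_\omega C_{\zeta_\omega}(g_t)\le\frac{\sqrt d}{10},\qquad\sum_jC_{\chi_j}(g_t)\le\frac d5.\tag{4.2}$$

**Proof:** Since $Q(f_t)\le\alpha$, the three quantities for $f_t$ are at most $\alpha\sqrt d$, $\alpha/\sigma=\sqrt d/10$ and $d/10$.

By Markov's inequality, the projection changes at most a fraction $\alpha m^\gamma/D^\gamma=1/20$ of the labels. Projection onto a ball of fixed radius is 1-Lipschitz in the point, and also in the center. So the length of an edge in direction $b$ grows by at most $t\|b^\theta\|$, and only if the label of one of its ends has changed. Each object lies on at most two edges in direction $b$. Hence $C_b(g_t)\le C_b(f_t)+\|b^\theta\|/10$, which gives (4.2). ∎

Next we pass to a limit. We use the following standard facts about a function $g:\mathcal B\to\mathbb R^d$ of bounded variation [AFP00, Theorems 3.23, 3.77, 3.78 and Section 3.11]. Its derivative $\partial_bg$ in direction $b$ is a finite $\mathbb R^d$-valued measure, which is linear in $b$.

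- *Compactness.* A uniformly bounded sequence with uniformly bounded variation has a subsequence that converges in $L^1$ to a function of bounded variation.
- *Jumps.* The jump set of $g$ carries a unit normal $\mathbf n$ and one-sided values $g^\pm$. On this set, $\partial_bg=(g^+-g^-)\langle\mathbf n,b\rangle\,d\mathcal H$, where $\mathcal H$ is $(N-1)$-dimensional Hausdorff measure.
- *Slicing.* For a unit vector $b$, the restriction of $g$ to almost every line parallel to $b$ has bounded variation. It jumps exactly where the line meets the jump set, between the values $g^\pm$. Integrating the derivatives of the restrictions over the lines gives $\partial_bg$, and integrating their variation measures gives $|\partial_bg|$.

Extend $g_t$ to be constant on each cube. These functions are uniformly bounded, so on their values Euclidean distance is at most a constant times $\rho$.

Two cubes adjacent in a $\lambda$ direction are joined by an edge. We also have $(e_j,0)=\chi_j+\sum_\omega\omega_j\zeta_\omega$. So two cubes adjacent in a $\theta$ direction are joined by a translate of a fixed path with $2^d+1$ edges, except for an $O(t)$ fraction of pairs near the boundary. By (4.2), the differences of $g_t$ across all faces sum to $O(t|P_t|)=O(t^{1-N})$. Each face has area $t^{N-1}$, so the variations are uniformly bounded.

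Pass to a subsequence along which $g_t\to g$ in $L^1$ and each $C_b(g_t)$ converges to some $c_b$. The numbers $c_b$ satisfy (4.2), and $\|g(\theta,\lambda)-\theta\|\le D$ almost everywhere. Let $J$ be the set of *long jumps* of $g$, where $\|g^+-g^-\|\ge1$. Let $V$ be the volume of $\mathcal B$.

**Lemma 4.4** *For each listed direction $b$,*

$$|\partial_bg|(\mathcal B\setminus J)+\int_J|\langle\mathbf n,b\rangle|\,d\mathcal H\le c_bV.$$

**Proof:** In the integrals below, $z$ ranges over the points for which both arguments lie in $\mathcal B$. By definition, $\int\rho(g_t(z),g_t(z+tb))\,dz=t\,C_b(g_t)V$. Fix $\tau>0$, apply the triangle inequality along $\lfloor\tau/t\rfloor$ steps, and let $t\to0$. This gives

$$\frac1\tau\int\rho\big(g(z),g(z+\tau b)\big)\,dz\le c_bV.\tag{4.3}$$

Now let $\varphi$ be a function of bounded variation on an interval, and consider $\tau^{-1}\int\rho(\varphi(r),\varphi(r+\tau))\,dr$ as $\tau\to0$. There are finitely many long jumps. Each contributes $1-o(1)$, through the points $r$ within $\tau$ before it.

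On a compact subinterval that avoids the long jumps, all increments are shorter than 1 once $\tau$ is small, so nothing is truncated. The difference quotients converge weakly to the derivative. Hence the lower limit of the contribution of this subinterval is at least the variation on its interior.

Altogether, the lower limit is at least the number of long jumps plus the variation away from them. Apply this on the lines parallel to $b$ in (4.3). Fatou's lemma and slicing give the claim. ∎

The point of the limit is that each jump has a single normal and a single displacement, whatever direction it is crossed in. A fractional labeling is under no such restriction.

**Proof of Theorem 4.1:** We estimate the average divergence

$$I=\frac1V\sum_{j=1}^d\big\langle e_j,\ \partial_{(e_j,0)}g(\mathcal B)\big\rangle$$

in two ways. Since $g$ stays within $D$ of $\theta$, its $j$th coordinate increases by at least $\Lambda-2D\ge0.9\Lambda$ along almost every line in direction $(e_j,0)$. So $I\ge0.9d$.

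For the upper bound, first consider $\mathcal B\setminus J$. The map $T(b)=\partial_bg(\mathcal B\setminus J)/V$ is linear, and Lemma 4.4 gives $\|T(b)\|\le c_b$ for the listed directions. By (4.2), this part of $I$ is

$$\sum_j\langle e_j,T(\chi_j)\rangle+\sum_\omega\langle\omega,T(\zeta_\omega)\rangle\le\frac d5+\sqrt d\cdot\frac{\sqrt d}{10}=0.3d.$$

On $J$ we have $\|g^+-g^-\|\le2D$. Khintchine's inequality gives $\|\mathbf n^\theta\|\le\sqrt2\cdot2^{-d}\sum_\omega|\langle\mathbf n,\xi_\omega\rangle|$. By Lemma 4.4 and (4.2), the remaining part of $I$ is

$$\frac1V\int_J\langle g^+-g^-,\mathbf n^\theta\rangle\,d\mathcal H\le2\sqrt2D\cdot2^{-d}\sum_\omega c_{\xi_\omega}\le4\sqrt2\,D\alpha\sqrt d<0.6d,$$

where the last step uses (4.1). So $I<0.9d$, a contradiction.

Hence, for all small $t$, every labeling costs more than $\alpha$. Lemma 4.2 completes the proof. ∎

### 4.3 The reduction

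We turn the gap into hardness by the method of Manokaran, Naor, Raghavendra and Schwartz [MNRS08]. We give the proof, since the reduction must preserve our assignment costs and must handle a continuum of labels.

A unique game is a biregular bipartite graph on $(\mathcal U,\mathcal V)$ with a permutation $\phi_{uv}$ of $[R]$ for each edge. An assignment $\ell$ satisfies the edge if $\phi_{uv}(\ell(v))=\ell(u)$. The conjecture [Kho02, KR08] says that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

For a finitely supported distribution $\mu$ and $x\sim\mu^R$, let $\tilde x$ be obtained by resampling each coordinate of $x$ with probability $\varepsilon$.

**Fact 4.5** *There is an absolute $c_0>0$ with the following property. For every such $\mu$ and every $0<\varepsilon<1$, there are $K$ and $\tau>0$, independent of $R$, such that any $[0,1]$-valued $h$ with all degree-$K$ influences at most $\tau$ satisfies*

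$$\mathbb E\big[h(x)(1-h(\tilde x))\big]\ge c_0\sqrt\varepsilon\;\mathbb Eh\,(1-\mathbb Eh)-\varepsilon.$$

This follows from the Majority Is Stablest theorem for product spaces [MOO10, Theorem 4.4]. That theorem bounds the left side from below by $\Pr[X>r\ge Y]-\varepsilon$. Here $X,X'$ are independent standard Gaussians, $Y=(1-\varepsilon)X+\sqrt{2\varepsilon-\varepsilon^2}\,X'$, and $\Pr[X>r]=\mathbb Eh$. By symmetry we may assume $r\ge0$. The event then holds whenever $r<X<r+\sqrt\varepsilon$ and $X'\le-1$, which has probability $\Omega(\sqrt\varepsilon)\Pr[X>r]$.

**Proof of Theorem 1.2:** Fix the instance $(P,E)$ and the fractional labeling of Theorem 4.1. Perturb them slightly, rounding weights upwards, so that all weights and probabilities are rational. Let $H$ be a cube that contains all observations and supports. Constants in this proof may depend on these fixed data. We choose $\varepsilon$ small, and then $\delta$ small in terms of $\varepsilon$.

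Given a game, create an object $(v,p,x)$ with observation $y_p$ for each $v\in\mathcal V$, $p\in P$ and $x\in\operatorname{supp}(\mu_p)^R$. For a labeling $F$ and $u\in\mathcal U$, let $F_{u,p}(x)$ denote the random label $F(v,p,x\circ\phi_{uv})$. Here $v$ is a random neighbor of $u$, drawn afresh at each occurrence. Choose the weights so that the cost of $F$ is

$$\begin{aligned}Q'(F)={}&\sum_pa_p\,\mathbb E\|F_{u,p}(x)-y_p\|^\gamma+\sum_{e=\{p,q\}}w_e\,\mathbb E\,\rho\big(F_{u,p}(x),F_{u,q}(x')\big)\\&+\varepsilon^{-3/4}\sum_p\mathbb E\,\rho\big(F_{u,p}(x),F_{u,p}(\tilde x)\big),\end{aligned}$$

where $u$ is uniform, $x\sim\mu_p^R$ and $(x,x')\sim\mu_e^R$. This is a restoration instance of polynomial size, with the same $d$ and $\gamma$.

*Completeness.* If $\ell$ has value at least $1-\delta$, set $F(v,p,x)=x_{\ell(v)}$. When the sampled game edges are satisfied, every label is read from coordinate $\ell(u)$. So

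$$Q'(F)\le4+|P|\varepsilon^{1/4}+O(\varepsilon^{-3/4}\delta)\le5.$$

*Soundness.* Suppose that the game has value at most $\delta$, and that $Q'(F)\le\alpha/2$. Projection onto $H$ increases no cost, so we may assume that $F$ takes values in $H$.

Fix $p$, a coordinate $j$ and a real number $r$. Let $h_v(x)$ be the indicator of $F(v,p,x)_j>r$, and let $h_u(x)=\mathbb E_vh_v(x\circ\phi_{uv})$. Call $u$ *exceptional* if some coordinate $i$ has degree-$K$ influence above $\tau$ on $h_u$.

We bound the number of exceptional vertices by the decoding argument of [KKMO07]. By convexity of influences, coordinate $\phi_{uv}^{-1}(i)$ has degree-$K$ influence at least $\tau/2$ on $h_v$ for at least a $\tau/2$ fraction of the neighbors $v$. Each $h_v$ has at most $2K/\tau$ such coordinates. Assign $i$ to $u$, and assign to each $v$ a random one of its influential coordinates. In expectation this satisfies at least a $\tau^2/4K$ fraction of the edges at each exceptional vertex. So the exceptional fraction is at most $4K\delta/\tau^2\le\varepsilon$.

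Let $x^\circ$ be an independent copy of $x$. Averaging Fact 4.5 over $u$ gives

$$\Pr\big[F_{u,p}(x)_j>r\ge F_{u,p}(\tilde x)_j\big]\ge c_0\sqrt\varepsilon\,\Pr\big[F_{u,p}(x)_j>r\ge F_{u,p}(x^\circ)_j\big]-2\varepsilon.$$

Integrate $r$ over the side of $H$, and sum over $j$ and $p$. Euclidean distance on $H$ is $O(\rho)$, so the third term of $Q'(F)$ bounds the left side by $O(\varepsilon^{3/4})$. It follows that

$$\sum_p\mathbb E\|F_{u,p}(x)-F_{u,p}(x^\circ)\|=O(\varepsilon^{1/4}).$$

Now pick $u$ at random, and label each $p\in P$ by an independent sample of $F_{u,p}(x^\circ)$. The expected assignment cost is the first term of $Q'(F)$. By the triangle inequality, the expected separation cost exceeds the second term by at most $O(\varepsilon^{1/4})$. So the gap instance has a labeling of cost at most $\alpha/2+O(\varepsilon^{1/4})<\alpha$, a contradiction.

It is therefore NP-hard to approximate the optimum within $\alpha/10=\Omega(d^\kappa)$.

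Finally, the object weights of the new instance are bounded positive integer multiples of a common unit. Split each object into copies of one unit each. One copy keeps the old edges, and the others are joined to it by heavy edges. Assignment costs are Lipschitz on $H$, so this does not change the optimum. Scaling all weights gives $a_p=1$. ∎

## 5 Local search in low dimensions

The constant in Theorem 1.1 is large. For small $d$, an explicit bound comes from the interval moves of [GT00], with intervals replaced by balls. In this section the labels form the box $L=[0,l]^d$, and the assignment costs are arbitrary continuous convex functions $c_p\ge0$ on $L$.

Given the current labeling $f$, pick $o$ uniformly from $[-1,l+1]^d$, and let $B$ be the unit ball around $o$. If $B$ meets $L$, minimize

$$\begin{aligned}\Psi={}&\sum_p\big[z_pc_p(x_p)+(1-z_p)c_p(f(p))\big]\\&+\sum_{e=\{p,q\}}w_e\big[\|u_p-u_q\|+2|z_p-z_q|+(1-\max\{z_p,z_q\})\,\rho(f(p),f(q))\big]\end{aligned}$$

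over $z_p\in[0,1]$ and $x_p\in B\cap L$, where $u_p=z_p(x_p-o)$. Then move every object with $z_p>\tau$ to $x_p$, using the best threshold $\tau\in[0,1]$.

This program is convex in $(z,u)$. The terms $z_pc_p(x_p)$ are perspective functions, as in sublabel-accurate relaxations [MLM+16]. The concave part of the last term is absorbed by $2|z_p-z_q|$, since $\rho\le1$.

Let $V_d$ be the volume of the unit ball in $\mathbb R^d$, and put

$$\Gamma_d=\max\Big\{1+\frac{6V_{d-1}}{V_d},\ 4+\frac{2d}{d+1}\Big\}.$$

Then $\Gamma_3=5.5$ and $\Gamma_d=O(\sqrt d)$.

**Theorem 5.1** *Start from a labeling of cost $Q_0>\varepsilon>0$. After $\lceil(l+2)^dV_d^{-1}\ln(Q_0/\varepsilon)\rceil$ moves, the expected cost is at most $A^*+\Gamma_dS^*+\varepsilon$.*

**Proof:** If $z_p\ge z_q$, then $z_q(x_p-x_q)=u_p-u_q-(z_p-z_q)(x_p-o)$. So $z_q\|x_p-x_q\|\le\|u_p-u_q\|+|z_p-z_q|$. Under a uniformly random threshold, both ends move with probability $z_q$, and exactly one moves with probability $z_p-z_q$. Hence the new labeling costs at most the minimum of $\Psi$.

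To bound this minimum, set $z_p=1$ and $x_p=f^*(p)$ if $f^*(p)\in B$, and set $z_p=0$ otherwise. Integrate over $o$ with respect to Lebesgue measure divided by $V_d$, so that $\int z_p=1$. For an edge with $h=\|f^*(p)-f^*(q)\|$, we have

$$\int|z_p-z_q|\le\min\Big\{2,\ \frac{2hV_{d-1}}{V_d}\Big\},\qquad\int\|u_p-u_q\|\le\min\Big\{\frac{2d}{d+1},\ h+\int|z_p-z_q|\Big\}.$$

So the first two terms for this edge integrate to at most $\Gamma_d\min\{1,h\}$. Also $\int\max\{z_p,z_q\}\ge1$. Therefore

$$\int\big(Q(f)-\Psi\big)\ge Q(f)-A^*-\Gamma_dS^*.$$

In expectation, one move decreases the cost by at least $V_d/(l+2)^d$ times the right side. Iterating gives the claim. ∎

For arbitrary convex costs we do not determine the best ratio. Theorem 5.1 gives $O(\sqrt d)$. Letting $\gamma$ grow in Theorem 1.2 rules out every exponent below $1/4$, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.
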